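# Asynchronous Decentralized Noisy 20 Questions Can Converge in Probability but Not Almost Surely

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the convergence in probability stated by Tsiligkaridis for asynchronous decentralized 20 questions can be improved to almost-sure convergence or to an exponential rate. We show that neither improvement is possible in general. For a uniform target and uniform priors, we construct a network of 64 agents, with independent random contacts on the complete graph, whose beliefs reach the correct consensus in probability. Yet with probability one, every agent's estimate comes arbitrarily close to both ends of the search interval infinitely often. The mean squared error after $t$ contacts has exact order $t^{-1/2}$. The same behavior occurs under a schedule that is connected over bounded time intervals. The examples use unequal weights and some uninformative sensors, as the model permits. They are extremal among regenerative schedules, which restore exact agreement at renewal times with exponential tails. In that class, the mean squared error decays exponentially, has order $t^{-1/2}$, or stays bounded away from zero.

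## I. Introduction

Suppose that several agents search for a point $X^*\in[0,1]$ with no central controller. Each holds a probability density, called its belief. At every step one agent asks on which side of its median the target lies, receives a noisy answer, applies Bayes' rule, and averages the result with the belief of one neighbor.

This algorithm was introduced in [1] as an asynchronous version of the method of [2]. Theorems 1 and 2 of [1] state that the agents reach agreement and that their beliefs concentrate at $X^*$. Both statements concern convergence in probability, and neither gives a rate. A single agent converges almost surely, and its expected error decays exponentially [3]. It is natural to expect that a fixed finite network which learns the target also has these two properties.

We show that it need not have either. On the network of Theorem 2, the conclusions of [1] hold exactly as stated. However, all agents lose the target together infinitely often, and the root mean squared error has order $t^{-1/4}$. Theorem 1 shows that this is the slowest possible convergence in the class of regenerative schedules defined below. It is also the only non-exponential rate in that class.

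The examples are engineered. Five of the 64 agents have informative sensors, and one parameter is obtained from the intermediate value theorem. We make no claim about the homogeneous networks simulated in [1]. Corollary 1 shows that the $t^{-1/2}$ obstruction also applies to uniform bounds over nearby networks that do converge exponentially.

### A. Prior Work

Probabilistic bisection is due to Horstein [4], and its geometric rate was proved by Waeber, Frazier and Henderson [3]. A key lemma in the synchronous analysis of [2] was later refuted, and a replacement proof was proposed in [5].

We use none of these convergence proofs. The proofs in [1] treat each answer as a fair coin given the past, which can fail because a pooled belief is not the true posterior. Our construction in fact passes through connected networks that are inconsistent. Our subject, however, is what can be guaranteed when consistency does hold.

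The linear pooling rule comes from social learning [6]. With finitely many hypotheses and signals that are i.i.d. in time, linear pooling learns almost surely at an exponential rate [7]. For adaptive queries with log-linear pooling, [8] proves exponential growth of the density at the target. For the same pooling and a finite hypothesis set, [9] gives exponential error bounds under a condition of linear information growth. These results do not cover the algorithm studied here.

Long quiet periods separated by bursts are known in random dynamics as on-off intermittency. They occur for random interval maps with a zero Lyapunov exponent at a fixed point [10], [11], [12]. Our contribution is to extract independent random maps from the search algorithm, to build a network whose exponent is exactly zero, and to determine the resulting error at all large times. We borrow Hofbauer's Markov chain of intervals [13], a growth estimate in the style of Chernov [14], Lamperti's drift method [15], and exact averaging on a hypercube [16].

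## II. Notation

There are $M\ge3$ agents. Agent $i$ has a weight $\alpha_i\in(0,1)$ and an error probability $\epsilon_i\in(0,1/2]$. Put $\theta_i=1-2\epsilon_i$, and call the agent *blind* if $\theta_i=0$. With $K=1/(2\min_i\epsilon_i)$, every factor $1\pm\theta_i$ lies in $[1/K,K]$.

The belief of agent $i$ at time $t$ has density $p_{i,t}$, distribution function (CDF) $F_{i,t}$, median $\hat X_{i,t}$ and mean $\check X_{i,t}$. We write $\mathrm{MSE}_{i,t}$ for either $\mathbb E(\hat X_{i,t}-X^*)^2$ or $\mathbb E(\check X_{i,t}-X^*)^2$; all results hold for both. Disagreement at a point $b$ is measured by
$$V_t(b)=\max_iF_{i,t}(b)-\min_iF_{i,t}(b).$$

For $|y|<1$, let $f_y(u)=u+y\min\{u,1-u\}$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the network but not on time.

## III. Asynchronous Decentralized 20 Questions

A *schedule* is a sequence of contacts $i\to j$ with $i\ne j$, one per time step. A *word* is a finite sequence of contacts.

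**Algorithm 1** ([1]). At a contact $i\to j$:

1. Agent $i$ asks whether $X^*\le\hat X_{i,t}$. The answer $Y\in\{+1,-1\}$, where $+1$ means yes, is wrong with probability $\epsilon_i$.
2. It forms $\tilde p$ by multiplying $p_{i,t}$ by $1+\theta_iY$ to the left of the median and by $1-\theta_iY$ to the right.
3. Both $i$ and $j$ adopt $\alpha_i\tilde p+(1-\alpha_i)p_{j,t}$. The other agents keep their beliefs.

In terms of CDFs,
$$F_{i,t+1}=F_{j,t+1}=\alpha_i\,f_{\theta_iY}\circ F_{i,t}+(1-\alpha_i)F_{j,t}.\tag{1}$$

In [1], the contact $i\to j$ is drawn with probability $q_iP_{i,j}$. The consistency theorem there also assumes connectivity over every time window of a fixed length, which i.i.d. contacts violate almost surely. We therefore give one example with i.i.d. contacts and one with connectivity over bounded windows.

## IV. Convergence Rates for Regenerative Schedules

Lemma 1 reduces the algorithm to a composition of i.i.d. maps. Lemma 2 analyzes that composition, and Lemma 3 transfers the estimates to deterministic times. Together they give Theorem 1.

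### A. Assumptions

**Assumption 1** (Target and Channels). The target is uniform on $[0,1]$, and $p_{i,0}\equiv1$. The schedule is independent of the target. Given the schedule, the errors are independent of each other and of the target.

**Assumption 2** (Regenerative Schedule). The schedule is a concatenation of i.i.d. nonempty words $W_1,W_2,\dots$, with $\mathbb Ee^{b_0|W_1|}\le B_0<\infty$ for some $b_0>0$. Each possible word, started from a common belief, ends in a common belief whatever the answers. Some word $w^\circ$, of probability at least $p_0>0$, contains exactly one contact whose initiator is not blind.

By (1), the word $w^\circ$ turns a common CDF $F$ into $f_{\beta Y}\circ F$ for a constant $\beta\in(0,1)$.

Assumption 2 holds for i.i.d. contacts under the following conditions. Some non-blind agent has $q_i>0$, and some word $w^*$ of possible contacts, all with blind initiators, makes arbitrary beliefs equal. To see this, end each word as soon as it contains $w^*$, and let $w^\circ$ be one informative contact followed by $w^*$.

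### B. Analysis

Assumptions 1 and 2 are in force throughout this subsection.

**Lemma 1.** There are $a\in(0,1/2)$, depending only on $\beta$, *renewal times* $\tau_0<\tau_1<\cdots$ at ends of words, and nested open intervals $I_0\supseteq I_1\supseteq\cdots$ containing $X^*$, with the following properties.

(i) At time $\tau_n$ all agents have the same CDF $H_n$, which maps $I_n$ affinely onto $J^*=(a,1-a)$. Given the record up to $\tau_n$ (defined in Appendix A), the target is uniform on $I_n$.

(ii) The parts of the record between successive renewals, called *blocks*, are i.i.d. and independent of the record up to $\tau_0$. The $n$th block determines $\ell_n=\tau_n-\tau_{n-1}$ and an increasing map $\Phi_n$ such that $H_n=\Phi_n\circ H_{n-1}$ and $\Phi_n(a)\le a$. The block law is invariant under reflection of $[0,1]$.

(iii) The variables $\tau_0$ and $\ell_1$ have exponential tails, with constants depending only on the agents and on $w^\circ,p_0,b_0,B_0$.

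(iv) A certain block of positive probability, the *contracting block*, satisfies $\Phi(u)\le q_*u$ on $[0,a]$ for some $q_*<1$. It moves the left end of $I_n$ strictly to the right.

*Proof.* See Appendix A. ∎

Write $(\ell,\Phi)$ for a generic block, and define
$$G=\Phi'(0),\qquad \Lambda=\mathbb E\log G.$$
A block multiplies the common density at $0$ by $G$. It multiplies the density at $1$ by a variable with the same law. Put $\Gamma(p)=\log p(0)+\log p(1)$. The strong law of large numbers gives
$$\Gamma(p_{i,t})/t\longrightarrow 2\Lambda/\mathbb E\ell\quad\text{a.s.}\tag{2}$$
Since $|\Gamma(p_{i,t})|\le2t\log K$, the convergence also holds in mean. The same is true if time is counted in words, with the limit multiplied by $\mathbb E|W_1|$.

Let $U_0=a$ and $U_n=\Phi_n(U_{n-1})$. Thus $U_n$ is the belief mass to the left of $I_0$ at time $\tau_n$. Set $\nu=1/2$ if $\Lambda=0$, and $\nu=0$ if $\Lambda>0$.

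**Lemma 2.** For every sufficiently small $\gamma>0$:

(i) If $\Lambda<0$, then $\mathbb EU_n^\gamma\le Ce^{-cn}$.

(ii) If $\Lambda\ge0$, then $cn^{1-\nu}\le\sum_{k\le n}\mathbb EU_k^\gamma\le Cn^{1-\nu}$ for $n\ge1$.

(iii) If $\Lambda=0$, there is $u_0>0$ such that the chain, started anywhere in $(0,a]$, almost surely exceeds $u_0$ infinitely often.

*Proof.* See Appendix B. ∎

In the next lemma, time is measured from $\tau_0$. Let $N(t)$ be the number of blocks completed by time $t$, and put $m(t)=\mathbb EU_{N(t)}^\gamma$.

**Lemma 3.** Let $\gamma>0$ be sufficiently small. If $\Lambda<0$, then $m(t)\le Ce^{-ct}$. If $\Lambda\ge0$, then $m(t)\le C(1+t)^{-\nu}$. In the latter case there are also $k_0,\delta>0$ such that, for every large $r$, some $s\in[r-k_0,r]$ satisfies
$$\mathbb P\big(s\text{ is a renewal time},\ U_{N(s)}\ge\delta,\ H_0(X^*)\ge a+\delta\big)\ge cr^{-\nu}.\tag{3}$$

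*Proof.* See Appendix C. ∎

**Theorem 1.** Under Assumptions 1 and 2, the following hold for every agent $i$.

(a) If $\Lambda<0$, then $\mathrm{MSE}_{i,t}\le Ce^{-ct}$, and both estimates converge to $X^*$ almost surely.

(b) If $\Lambda=0$, then for all large $t$,
$$ct^{-1/2}\le \mathrm{MSE}_{i,t}\le Ct^{-1/2}.$$
For each $b\in(0,1)$, we have $F_{i,t}(b)\to\mathbf 1\{b>X^*\}$ and $V_t(b)\to0$ in probability. However, almost surely,
$$\limsup_tV_t(b)>0,\qquad \liminf_t\hat X_{i,t}=\liminf_t\check X_{i,t}=0,\qquad \limsup_t\hat X_{i,t}=\limsup_t\check X_{i,t}=1.$$

(c) If $\Lambda>0$, then $\liminf_t\mathrm{MSE}_{i,t}>0$.

*Proof. Upper bounds.* Let $e_t=\max_i\int|x-X^*|p_{i,t}(x)\,dx$. Both estimates are within $2e_t$ of the target, so $\mathrm{MSE}_{i,t}\le2\mathbb Ee_t$. Also,
$$|F_{i,t}(b)-\mathbf 1\{b>X^*\}|\le e_t/|b-X^*|.$$

Let $\sigma$ be the first renewal at or after $t/2$, and let $I$ be its interval. Except with exponentially small probability, $\sigma\le3t/4$ and at least $ct$ contracting blocks precede $\sigma$. Hence $\mathbb E|I|\le Ce^{-ct}$.

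From time $\sigma$ on, the mass to the left of $I$ at renewals is an independent copy of $(U_n)$. If this mass is $u$ at a renewal, then $k$ steps later it is at most $\min\{1,K^ku\}\le K^{\gamma k}u^\gamma$ for every agent. Condition on $\sigma\le3t/4$ and sum over the time $k$ elapsed at $t$ since the last renewal. The expected largest mass to the left of $I$ is at most
$$\sum_{k\le t-\sigma}K^{\gamma k}\,\mathbb P(\ell>k)\,m(t-\sigma-k).$$
The right side of $I$ is symmetric. For small $\gamma$, Lemma 3 now gives $\mathbb Ee_t\le Ce^{-ct}$ in case (a) and $\mathbb Ee_t\le Ct^{-1/2}$ in case (b). This proves the upper bounds and the convergence in probability. The Borel–Cantelli lemma completes (a).

*Lower bounds.* Let $\Lambda\ge0$. Fix a record up to $\tau_0$ of positive probability, with $\tau_0=t_0$, and let $x_0$ be the left end of $I_0$. Put $d=\delta|I_0|$. On the event in (3), we have $X^*\ge x_0+d$, and the common CDF at $x_0$ is at least $\delta$.

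Call a copy of $w^\circ$ with answer $+1$ a *push*. At the start of any word, a push has conditional probability at least $p_0\min_i\epsilon_i$, given the target and the past. It applies $f_\beta$ to the common CDF, and no CDF falls below its starting value during it. The iterates of $f_\beta$ tend to $1$ on $(0,1]$. So there is $k_1$ such that any run of pushes lasting at least $k_1$ steps raises a common value $\delta$ above $1-d/2$ for all agents.

Apply (3) with $r=t-t_0-k_1$, and require pushes from time $t_0+s$ through time $t$. This involves a bounded number of words. Therefore, with probability at least $ct^{-\nu}$, every agent has $F_{i,t}(x_0)>1-d/2$ while $X^*\ge x_0+d$. Both estimates are then at most $x_0+d/2$. This proves the lower bounds in (b) and (c).

*Failure of almost-sure convergence.* Let $\Lambda=0$ and fix $b\in(0,1)$. On $\{b<X^*\}$, the point $b$ eventually lies to the left of $I_n$. From then on, $H_n(b)$ follows the chain of Lemma 2, so it lies in $(u_0,a]$ infinitely often. By Lévy's zero-one law, for every $k$, infinitely many of these visits are followed by $k$ pushes. Thus $\limsup_t\min_iF_{i,t}(b)=1$.

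Just after the informative contact of the first such push, its initiator $i$ and any uninvolved agent differ at $b$ by at least $\alpha_i\theta_iu_0$. Hence $\limsup_tV_t(b)>0$.

The event $\{b>X^*\}$ is symmetric. Letting rational $b$ tend to $0$ and to $1$ gives the claims about the estimates. ∎

## V. A Critical Network

It remains to show that case (b) occurs. It is easy to make the tails of the beliefs shrink. The main task is to build a group of agents that makes them grow, so that the two effects can be balanced.

Let $Q_\epsilon(p)$ denote the result of steps 1 and 2 of Algorithm 1 with error probability $\epsilon$. For a small constant $\kappa$, consider the following program, whose input is a density $R_0$:
$$\begin{aligned}
R_1&=Q_\kappa(R_0), & R_2&=(1-\kappa^2)R_0+\kappa^2R_1, & R_3&=Q_\kappa(R_2),\\
R_4&=Q_{1/4}(R_1), & R_5&=\tfrac12R_3+\tfrac12R_4, & R_6&=Q_\kappa(R_5),\\
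R_7&=(1-\kappa)R_5+\kappa R_6, & R_8&=Q_\kappa(R_7), & R_9&=\tfrac34R_1+\tfrac14R_8.
\end{aligned}\tag{4}$$
We call the instruction defining $R_k$ *line $k$*.

The idea is as follows. Suppose that the target is very near the median of $R_0$ and that the first answer is $+1$. Then $R_1$ and $R_3$ are essentially the left and right halves of $R_0$. A wrong answer in line 4 inflates the far left tail but barely changes the quantile of the target. Line 5 reassembles the halves. Lines 6 and 7 place the median so that a *correct* answer in line 8 selects the left half exactly when its tail has been inflated. Otherwise it selects the untouched right half. The term $\frac34R_1$ in line 9 pulls the median toward the target.

The network has the following agents, with small parameters $\xi,\eta$ and a large integer $n$.

| Agents | Error probability | Weight |
|---|---|---|
| registers $\mathsf r_0,\dots,\mathsf r_8$ | $1/2$ | $1-\xi$ |
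| register $\mathsf r_9$ | $1/2$ | $\eta$ |
| helpers $\mathsf h_1,\mathsf h_3,\mathsf h_6,\mathsf h_8$ | $\kappa$ | $1-\xi$ |
| helper $\mathsf h_4$ | $1/4$ | $1-\xi$ |
| helpers $\mathsf h_2,\mathsf h_5,\mathsf h_7,\mathsf h_9$ | $1/2$ | $1/n$ |
| 45 averagers | $1/2$ | $1/2$ |

Helper $\mathsf h_k$ computes line $k$ and stores the result in $\mathsf r_k$. The contact $\mathsf r_9\to\mathsf r_0$ feeds the output back.

Place the 64 agents on $\{0,1\}^6$ so that every vertex of even parity holds an averager. Define $w^*$ as follows: for each coordinate in turn, each even vertex contacts its neighbor in that coordinate. This word replaces every belief by the average of all beliefs, as in [16].

For a density $p$ with CDF $F$, put $z(p)=2F(X^*)-1$. Define
$$\Psi(p)=\Gamma(p)+\psi\big(\log(1-|z(p)|)\big).$$
Here $\psi$ is a $C^2$ function on $(-\infty,0]$ with $0\le\psi'\le10$. We take $\psi=0$ at arguments corresponding to $|z|\le\kappa^3/2$, and $\psi'=10$ at those corresponding to $|z|\ge\kappa^3$. Then $\Psi\le\Gamma$, and for densities $p,p'$ and $0<y\le1$,
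$$p'\ge yp\quad\Longrightarrow\quad\Psi(p')\ge\Psi(p)+12\log y.\tag{5}$$

**Lemma 4.** There are parameters $\kappa,n,\eta,\xi$, a law $\pi'$ on contacts between registers and helpers together with $\mathsf r_9\to\mathsf r_0$, an integer $S$, and $c_1>0$, with the following property. For every target in $(0,1)$ and all positive piecewise constant initial beliefs, $S$ independent contacts from $\pi'$ increase the expectation of $\Psi(p_{\mathsf r_0})$ by at least $c_1$.

*Proof.* See Appendix D. ∎

**Theorem 2.** Let Assumption 1 hold. For these 64 agents, there is a regenerative schedule with $\Lambda=0$ of each of the following kinds:

(a) the contacts are i.i.d., with $q_iP_{i,j}>0$ for all $i\ne j$;

(b) for some $t_*$, on every sample path, the edges used in any $t_*$ consecutive steps form one and the same connected graph on all the agents.

For both schedules, all conclusions of Theorem 1(b) hold.

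*Proof.* At any contact, $\mathsf r_0$ retains at least a fixed fraction of its density. By (5), no step lowers $\Psi(p_{\mathsf r_0})$ by more than a constant.

(a) Let $\pi^1$ mix $\pi'$ with a small positive amount of the uniform law on all contacts. If that amount is small enough, the expected gain in $S$ steps is still at least $c_1/2$. Initially $\mathbb E\Psi\ge-10$, and always $\Gamma\ge\Psi$. Thus (2) gives $\Lambda>0$ for $\pi^1$.

Let $\pi^0$ choose $\mathsf h_1\to\mathsf r_1$ with a small probability $\delta_0$, and otherwise a uniform contact of $w^*$. Form words as in Section IV-A, with $w^\circ=(\mathsf h_1\to\mathsf r_1)\,w^*$. Let $N_q$ be the number of informative contacts in a word. At any time, the remaining length of the current word has bounded conditional mean. Hence
$$\mathbb P(N_q\ge k)\le(C\delta_0)^k,\qquad \mathbb P(N_q=1)\ge c\delta_0,$$
with constants independent of $\delta_0\le1/2$.

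All other contacts preserve the sum of the beliefs. So a word changes $\Gamma$ by $0$ if $N_q=0$, by $\log(1-\beta^2)$ if $N_q=1$, and by at most $N_q\log4$ in general. The expected change is at most $c\delta_0\log(1-\beta^2)+C\delta_0^2$, which is negative for small $\delta_0$. Thus $\Lambda<0$ for $\pi^0$.

The laws $\pi^\lambda=(1-\lambda)\pi^0+\lambda\pi^1$, for $0\le\lambda\le1$, satisfy Assumption 2 with common $w^\circ,p_0,b_0,B_0$. Each block has a probability that is polynomial in $\lambda$ and a value of $G$ that does not depend on $\lambda$. There are finitely many blocks of each length, and $|\log G|\le\ell\log K$. By Lemma 1(iii), $\Lambda$ is a uniform limit of polynomials in $\lambda$. It is therefore continuous and has a smallest zero $\lambda^*\in(0,1)$. The law $\pi^{\lambda^*}$ has full support.

(b) Let $w^{\rm all}$ list every contact with a blind initiator. It has no effect on a common belief. With probability $1-\lambda$, use the word
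$$w^\circ=w^{\rm all}\,(\mathsf h_1\to\mathsf r_1)\,w^*.$$
With probability $\lambda$, use $w^{\rm all}\,\omega\,w^*$, where $\omega$ consists of $kS$ independent contacts from $\pi'$.

The second kind of word raises $\mathbb E\Psi$ by at least $kc_1-C$, which is positive for a large fixed $k$. Hence $\Lambda>0$ at some $\lambda_1<1$. At $\lambda=0$, every word changes $\Gamma$ by $\log(1-\beta^2)$, so $\Lambda<0$. Continuity on $[0,\lambda_1]$ gives a zero, as in (a).

The words have bounded length, and each uses exactly the edges with at least one blind endpoint. Take $t_*$ to be twice the maximal word length. ∎

**Corollary 1.** Under Assumption 1, there is a family of i.i.d. schedules for these agents, with all contact probabilities bounded below by one positive constant, such that each member has exponentially decaying mean squared error. Nevertheless, the supremum of $\mathrm{MSE}_{i,t}$ over the family is at least $ct^{-1/2}$ for all large $t$.

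*Proof.* Take $\pi^\lambda$ with $\lambda^*/2\le\lambda<\lambda^*$, where $\Lambda<0$. For fixed $t$, the mean squared error is a polynomial in $\lambda$. Let $\lambda\uparrow\lambda^*$. ∎

## VI. Conclusion

Convergence in probability of asynchronous decentralized 20 questions implies neither almost-sure convergence nor a mean squared error of $o(t^{-1/2})$. This remains so on the complete graph, and under connectivity over bounded windows. For a uniform target and uniform priors, $t^{-1/2}$ is the exact worst order among consistent regenerative schedules. We leave open whether i.i.d. schedules that never restore exact agreement can be slower, and whether identical agents can be critical.

## Appendix A: Proof of Lemma 1

*Step 1: a Markov chain of intervals.* Suppose a word starts from a common CDF $H$. By (1), every CDF during the word has the form $\phi\circ H$. Here $\phi$ is an increasing piecewise linear bijection of $[0,1]$, determined by the contacts and answers.

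We maintain an open interval $I\ni X^*$, initially $(0,1)$. When a non-blind agent queries a point of $I$, cut $I$ there and keep the piece containing $X^*$. All CDFs then remain affine on $I$. At the end of a word, if the common CDF $H$ satisfies $H(I)\supseteq J^*$, cut also at $H^{-1}(a)$ and $H^{-1}(1-a)$. The number $a$ is fixed in Step 2.

The *record* consists of the words, the error indicators and the pieces kept. For given words and errors, the targets producing a given record are exactly those in $I$, up to finitely many points. So $X^*$ is conditionally uniform on $I$. Consequently the intervals $J=H(I)$, observed at the ends of words, form a Markov chain.

Let the renewals be the times at which $J=J^*$, and describe each block in the coordinate $u=H_{n-1}(x)$. Once the renewals are shown to be finite, (i) and (ii) follow. Indeed, nesting gives $\Phi(a)\le a$, and reflection reverses all answers while preserving the errors.

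*Step 2: reaching $J^*$.* An error-free copy of $w^\circ$ moves the quantile of the target by the map $\mathcal T$ that equals $f_\beta$ on $(0,\frac12)$ and $f_{-\beta}$ on $(\frac12,1)$. Both branches have slope $1+\beta$. Say that $J$ *leads to* $J'$ if, for some $k\ge1$, the map $\mathcal T^k$ sends a subinterval of $J$ onto $J'$, and the images of that subinterval at times $0,\dots,k-1$ avoid $\frac12$. This relation is transitive.

Fix $k$ with $(1+\beta)^k\ge4$. Only finitely many points reach $\frac12$ in fewer than $k$ iterations. Choose $c_0>0$ so that an interval shorter than $c_0$ contains at most one of them. Such an interval leads to one twice as long. Hence every interval leads to one of length at least $c_0$, and so to a cell of a fixed grid of mesh at most $c_0/2$.

The iterates of each open cell grow until one contains $\frac12$. Choose $J^*$ inside all of these finitely many neighborhoods of $\frac12$. Then every interval leads to $J^*$.

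Suppose that $J$ leads to $J^*$ in $k$ steps. Follow the corresponding pieces through error-free copies of $w^\circ$, up to the first end of a word at which the image contains $J^*$. This happens after some $k'$ words with $1\le k'\le k$. A subinterval of $J$ of length $(1+\beta)^{-k'}|J^*|$ then produces a renewal. Thus a renewal within $k$ words has probability at least $(p_0/4)^k|J^*|$.

*Step 3: short intervals grow.* Let $D$ be the factor by which a word multiplies the common density at the target. It depends only on the word and the errors. Each query contributes $2(1-\epsilon_i)$ with probability $1-\epsilon_i$ and $2\epsilon_i$ otherwise, so the reciprocal of this factor has mean $1$.

By convexity of $1/x$ and induction over the contacts, $\mathbb E[D^{-1}\mid W_1]\le1$. For $w^\circ$, the factor $D=1\pm\beta$ is not constant. By Jensen's inequality, for each $\gamma\in(0,1)$ we have $\mathbb ED^{-\gamma}\le\rho<1$, where $\rho$ depends only on $\gamma,w^\circ,p_0$ and the agents. Fix $\gamma$ with $(6K)^\gamma\le e^{b_0/2}$, and put $\mathcal V(J)=|J|^{-\gamma}\ge1$.

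Condition on the next $j$ words, of total length $L$, and on their errors. They partition $J$ into $N'\le6^L$ pieces, of relative lengths $y_1,\dots,y_{N'}$. Piece $l$ is kept with probability $y_l$ and is stretched by $D_1\cdots D_j\ge K^{-L}$. Since $\sum_l y_l^{1-\gamma}\le(N')^\gamma$, the conditional mean of $\mathcal V$ is multiplied by at most $(N')^\gamma(D_1\cdots D_j)^{-\gamma}$.

For any $L_0$, all sequences of at most $L_0$ contacts and answers together give finitely many possible cut points in the initial quantile coordinate. If $J$ is shorter than their smallest gap, then $N'\le2$ whenever $L\le L_0$. For such $J$, the mean multiplier is at most
$$2^\gamma\rho^j+\mathbb E\big[(6K)^{\gamma L};L>L_0\big]\le2^\gamma\rho^j+B_0^je^{-b_0L_0/2}.$$
Choose $j$ and then $L_0$ to make this at most $\frac12$. For all other $J$, the function $\mathcal V$ is bounded and the mean multiplier is at most $B_0^j$.

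So the mean of $\mathcal V$ after $j$ words is at most $\frac12\mathcal V+C_0$ for some $C_0$. After $kj$ words it is at most $\frac12\mathcal V+2C_0$, for every $k\ge1$.

*Step 4: exponential tails.* Each interval with $\mathcal V\le8C_0$ contains one of finitely many fixed intervals. By Step 2, there are $k$ and $p_1>0$ such that, from any such interval, a renewal occurs within $kj$ words with probability at least $p_1$.

Put $A=4C_0/p_1$. Consider the expectation of $\mathcal V+A$ after $kj$ words, restricted to the event of no renewal. It is at most $\frac12\mathcal V+(1-p_1/2)A$ when $\mathcal V\le8C_0$, and at most $\frac34\mathcal V+A$ otherwise. Since $\mathcal V\ge1$, both bounds are at most $\rho'(\mathcal V+A)$ for a fixed $\rho'<1$.

Iterating shows that the number of words until a renewal has an exponential tail. The word lengths have an exponential moment, so the number of steps has an exponential tail too. All constants depend only on the quantities listed in (iii).

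*Step 5: the contracting block.* Apply Step 2 with $J=J^*$. This gives a block whose map $\Phi$ is a composition of maps $f_{\pm\beta}$ and sends a proper subinterval $(a',a'')$ of $J^*$ onto $J^*$. Reflecting if necessary, assume $a'>a$.

Let $\chi(u)=\log 2u$ for $u\le\frac12$, and $\chi(u)=-\log2(1-u)$ otherwise. Then $\chi'(u)=1/\min\{u,1-u\}$. The product $f_y'(u)\min\{u,1-u\}$ equals either $f_y(u)$ or $1-f_y(u)$. Therefore no $f_y$ decreases distances in the coordinate $\chi$. For $0<u\le a$ we obtain
$$\chi(a)-\chi(\Phi(u))\ge\chi(a')-\chi(u).$$
This says that $\Phi(u)\le e^{\chi(a)-\chi(a')}u$, which proves (iv). ∎

## Appendix B: Proof of Lemma 2

Both $\Phi(u)/u$ and $G$ lie in $[K^{-\ell},K^\ell]$. They are equal when $K^\ell u\le\frac12$, because (1) is then linear at this point throughout the block. Take $\gamma<1$ so small that $\mathbb EK^{4\gamma\ell}<\infty$. Markov's inequality gives $\mathbb E[K^{2\gamma\ell};K^\ell u>\frac12]\le Cu^{2\gamma}$. Hence
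$$\mathbb E\Big|\log\frac{\Phi(u)}{Gu}\Big|\le Cu^{2\gamma},\qquad \big|\mathbb E\Phi(u)^\gamma-u^\gamma\,\mathbb EG^\gamma\big|\le Cu^{3\gamma}.\tag{6}$$
Write $\mathsf Pg(u)=\mathbb Eg(\Phi(u))$ for functions $g$ on $(0,a]$.

*Part (i).* For small $\gamma$ we have $\mathbb EG^\gamma<1$. By (6), there are $u_0>0$ and $\rho<1$ such that $g(u)=\min\{u,u_0\}^\gamma$ satisfies $\mathsf Pg\le\rho g$ on $(0,u_0]$. Moreover, $\mathsf Pg\le g$ everywhere.

A run of $j$ contracting blocks takes $a$ below $u_0/2$ when $j$ is large. Thus $\mathsf P^jg\le\rho'g$ everywhere, for some $\rho'<1$. Iteration proves (i).

*Lower bound in (ii).* Put $\Delta_k=\log\big(U_k/(G_kU_{k-1})\big)$. Since $U_n\le U_0$,
$$\sum_{k=1}^n|\Delta_k|\ge\Big(\sum_{k=1}^n\log G_k\Big)_+.$$
By (6), the left side has mean at most $C\sum_{k<n}\mathbb EU_k^\gamma$. If $\Lambda>0$, the right side has mean at least $n\Lambda$. If $\Lambda=0$, the contracting block shows that $\log G$ has positive variance. The central limit theorem then gives a mean of at least $c\sqrt n$.

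*Upper bound in (ii).* This is trivial for $\Lambda>0$, so let $\Lambda=0$. By (6),
$$\mathbb E\log^2\Phi(u)-\log^2u\le C|\log u|\,u^{2\gamma}+C\le C.$$
Hence $\mathbb E|\log U_n|\le C\sqrt n$. Strict Jensen gives $\mathbb EG^\gamma>1$. Using (6) again, we find $u_0\in(0,a)$ such that
$$\mathbb E\Phi(u)^\gamma-u^\gamma\ge cu^\gamma\ge|\mathbb E\log\Phi(u)-\log u|\qquad(u\le u_0).\tag{7}$$

Let $g_\pm(u)=-\log u\pm u^\gamma$. On $(0,u_0]$, inequality (7) gives $\mathsf Pg_+\ge g_+$ and $\mathsf Pg_-\le g_-$.

The function $g=(g_++\log u_0-1)_+$ vanishes on $[u_0,a]$. It satisfies $g\le|\log u|$ and $\mathsf Pg\ge g$ everywhere. A long run of contracting blocks shows that $\mathsf P^jg-g\ge c\,\mathbf 1_{[u_0,a]}$ for some $j$. Telescoping gives
$$c\sum_{k\le n}\mathbb P(U_k\ge u_0)\le\sum_{k=n+1}^{n+j}\mathbb Eg(U_k)\le C\sqrt n.$$
Finally, (7) implies
$$\mathbb EU_{k+1}^\gamma-\mathbb EU_k^\gamma\ge c\,\mathbb EU_k^\gamma-C\,\mathbb P(U_k\ge u_0).$$
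Summing over $k\le n$ proves the upper bound.

*Part (iii).* Stop the chain when it first exceeds $u_0$. Then $g_-(U_n)$ is a supermartingale bounded below, so it converges almost surely. Contracting blocks occur infinitely often, and each raises $g_-$ by at least $\log(1/q_*)$. Hence the chain is stopped almost surely. The Markov property gives infinitely many visits above $u_0$. ∎

## Appendix C: Proof of Lemma 3

Fix $\varepsilon<1/\mathbb E\ell$. Then $\mathbb P(N(t)<\varepsilon t)\le Ce^{-ct}$. If $\Lambda<0$, it follows that
$$m(t)\le Ce^{-ct}+\sum_{n\ge\varepsilon t}\mathbb EU_n^\gamma\le Ce^{-ct}.$$

Now let $\Lambda\ge0$. We have
$$\sum_{n\le N(t)}U_n^\gamma\le\sum_{s\le t}U_{N(s)}^\gamma\le\sum_{n\le t}U_n^\gamma\ell_{n+1},$$
and $\ell_{n+1}$ is independent of $U_n$. Lemma 2 and the tail bound on $N(t)$ give, for large $t$,
$$ct^{1-\nu}\le\sum_{s\le t}m(s)\le Ct^{1-\nu}.\tag{8}$$

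Set $m(s)=1$ for $s<0$, and let $0\le r\le t$. The first renewal at or after $t-r$ equals $t-r+k$ with probability at most $\mathbb P(\ell>k)$. At that renewal the chain is at most $a$. The maps are increasing, so restarting the chain from $a$ can only increase it. Therefore
$$m(t)\le C\sum_{k\ge0}e^{-ck}m(r-k).\tag{9}$$
Averaging over $r\in[t/2,t]$ and using (8) gives $m(t)\le C(1+t)^{-\nu}$.

For a large constant $A$, (8) also gives $\sum_{r\le s\le Ar}m(s)\ge r^{1-\nu}$. So some $t\ge r$ has $m(t)\ge cr^{-\nu}$. Insert this $t$ in (9). By the upper bound just proved, the terms with $k>k'$ contribute at most $Ce^{-ck'}r^{-\nu}+Ce^{-cr}$. Thus, for a fixed large $k'$ and every large $r$, some $r'\in[r-k',r]$ satisfies $m(r')\ge cr^{-\nu}$.

We now remove three events from the expectation $m(r')$.

1. The event $U_{N(r')}<\delta$ contributes at most $C\delta^{\gamma/2}r^{-\nu}$. This follows from the upper bound with exponent $\gamma/2$.
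2. The event that the last renewal precedes $r'$ by more than $k''$ steps contributes at most $\sum_{k>k''}\mathbb P(\ell>k)\,m(r'-k)\le Ce^{-ck''}r^{-\nu}+Ce^{-cr}$.
3. Let $\sigma$ be the end of the first contracting block, and let $I$ be the interval at that time. Write $a+d'$ for the left end of $H_0(I)$. Then $d'>0$ and $H_0(X^*)\ge a+d'$. Restarting at $\sigma$ shows that the event $d'<\delta$ contributes at most $C\,\mathbb P(d'<\delta)\,r^{-\nu}+\mathbb P(\sigma>r'/2)$. The last term is exponentially small.

For small $\delta$, large $k''$ and all large $r$, these contributions total at most half of the lower bound on $m(r')$. The remaining event therefore has probability at least $cr^{-\nu}$. On it, the last renewal takes one of $k''+1$ values. One of these values satisfies (3), with $k_0=k'+k''$. ∎

## Appendix D: Proof of Lemma 4

*Step 1: running (4) with independent contacts.* Assign contacts to each line $k$ as follows.

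- For a query line with input $R_l$, use $\mathsf r_l\to\mathsf h_k$ and $\mathsf h_k\to\mathsf r_k$, with relative frequencies $1-1/n$ and $1/n$.
- For a mixing line $(1-\mu)R_l+\mu R_{l'}$, use $\mathsf r_l\to\mathsf h_k$, $\mathsf r_{l'}\to\mathsf h_k$ and $\mathsf h_k\to\mathsf r_k$, with relative frequencies $(1-\mu)/2$, $\mu/2$ and $1/2$.

Call the contacts into $\mathsf h_k$ *loads*, and call $\mathsf h_k\to\mathsf r_k$ a *write*. Let $\pi$ choose line $k$ with probability proportional to $Z^k$, and then choose one of its contacts with the frequencies above.

Run $T$ independent contacts from $\pi$. Let $R_0$ be the initial belief of $\mathsf r_0$, and let $R_k$ be the belief of $\mathsf r_k$ just after its last write. Put $\zeta=\kappa^4$.

We claim that $n,Z,T$ can be chosen so that the following holds for all sufficiently small $\xi$. On an event of probability at least $1-\kappa$, determined by the contacts alone:

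- on each query line, $R_k\ge(1-\zeta)Q(\tilde R)$, where the density $\tilde R$ actually bisected satisfies $\tilde R\ge(1-\zeta)R_l$;
- on each mixing line, $R_k\ge(1-\zeta)\big((1-\mu)R_l+\mu R_{l'}\big)$.

To prove this, let $\omega_k$ be the sequence of line-$k$ contacts after the last contact of any earlier line. For any fixed $L$, all nine sequences have length at least $L$ with probability arbitrarily close to $1$, provided $Z$ and then $T$ are large. Given the line labels, the contacts in $\omega_k$ are i.i.d.

First take $\xi=0$. Loads then copy their sources without changing them, so the inputs to line $k$ stay fixed during $\omega_k$.

For a query line, as $L\to\infty$, the probability that $\omega_k$ has a last write immediately preceded in $\omega_k$ by a load tends to $1-1/n$. On that event the line is executed exactly.

For a mixing line, a write that follows a write in $\omega_k$ does nothing. A write that follows a load gives weight $1/n$ to the loaded input. That input is $R_{l'}$ with probability $\mu$, independently each time. As $L\to\infty$, the coefficient of $R_{l'}$ therefore converges in law to
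$$\sum_{j\ge0}\frac1n\Big(1-\frac1n\Big)^jB_j,$$
where the $B_j$ are i.i.d. Bernoulli($\mu$). This variable has mean $\mu$ and variance at most $1/n$. The coefficient of $R_l$ behaves likewise.

Choose $n$, then $L$, $Z$ and $T$. With probability at least $1-\kappa$, all query lines are exact and all mixing coefficients are at least $1-\zeta/2$ times their nominal values. For $\xi>0$, each averaging coefficient is at least $1-\xi$ times its value at $\xi=0$. All densities are nonnegative, so on the same event each line loses at most a factor $(1-\xi)^T$ relative to its inputs. Taking $(1-\xi)^T\ge1-\zeta/2$ proves the claim.

*Step 2: the effect of the program.* A query with parameter $\theta$ and answer $Y$ changes $z$ to $z+\theta Y(1-|z|)$. For $z\ne0$, the correct answer is $-\operatorname{sgn}z$. If two densities satisfy $p'\ge(1-\zeta)p$, their values of $z$ differ by at most $2\zeta$.

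Put $v_0(p)=p(0)/R_0(0)$ and $v_1(p)=p(1)/R_0(1)$. In this step, all constants in $O(\cdot)$ are absolute.

Suppose first that $|z(R_0)|\le\kappa^3$. Work on the event of Step 1, and assume that lines 3, 6 and 8 receive correct answers. This has probability at least $1-4\kappa$. By reflection, we may suppose that line 1 receives the answer $+1$. Let $Y$ be the answer in line 4. Since $z(R_1)$ is near $1$, the answer $Y=+1$ is the wrong one and has conditional probability $1/4$.

Evaluating (4) in order gives the table below. The last two columns are lower bounds, up to $O(\kappa)$.

| Line | Answer | $z$ | $v_0$ | $v_1$ |
|---|---|---|---|---|
| 1 | $+1$ | $1-2\kappa+O(\kappa^3)$ | $2$ | $0$ |
| 2 | | $\kappa^2+O(\kappa^3)$ | $1$ | $1$ |
| 3 | $-1$ | $-1+2\kappa+O(\kappa^2)$ | $0$ | $2$ |
| 4 | $Y$ | $1-2\kappa+\kappa Y+O(\kappa^3)$ | $2+Y$ | $0$ |
| 5 | | $\kappa Y/2+O(\kappa^2)$ | $1+Y/2$ | $1$ |
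| 6 | $-Y$ | $-Y+O(\kappa)$ | $0$ | $0$ |
| 7 | | $-\kappa Y/2+O(\kappa^2)$ | $1+Y/2$ | $1$ |
| 8 | $Y$ | $Y+O(\kappa)$ | $(1+Y)(1+Y/2)$ | $1-Y$ |

For $R_9$, the resulting lower bound on $v_0+v_1$ is $9/4$ when $Y=+1$ and $2$ when $Y=-1$. Its mean is $33/16$. For small $\kappa$, therefore,
$$\mathbb E\big[\min\{v_0(R_9),3\}+\min\{v_1(R_9),3\}\big]\ge2.05\qquad\text{if }|z(R_0)|\le\kappa^3.\tag{10}$$

Suppose next that $|z(R_0)|\ge\kappa^3/4$, which exceeds $2\zeta$ for small $\kappa$. Consider the side of $X^*$ on which $R_0$ has less mass. With probability at least $1-2\kappa$, the event of Step 1 holds and line 1 receives a correct answer. In passing from $R_0$ to $R_9$, the mass on that side is then multiplied by at least
$$\tfrac34(1-\zeta)^3(2-2\kappa)\ge1.4.$$
Let $g$ equal $1.4$ on this event and $0$ otherwise. Fix $\kappa$ so small that all these estimates hold and $\mathbb Eg\ge1.3$.

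*Step 3: one feedback contact.* Let $\bar R=(1-\eta)R_0+\eta R_9$, with $\eta\le\kappa^3/8$. Then $|z(\bar R)-z(R_0)|\le\kappa^3/4$.

Expanding the logarithm and using (10), the expected change of $\Gamma$ from $R_0$ to $\bar R$ is at least $0.05\eta-C\eta^2$ when $|z(R_0)|\le\kappa^3$. It is always at least $-2\eta-C\eta^2$.

If $|z(R_0)|<\kappa^3/4$, the $\psi$ term remains zero. Otherwise $z$ does not cross zero, and
$$1-|z(\bar R)|\ge(1-|z(R_0)|)(1-\eta+\eta g).$$
The expected change of the $\psi$ term is then at least $0.3\eta\psi'-C\eta^2$, with $\psi'$ evaluated at the initial argument. For $|z(R_0)|\ge\kappa^3$ this is $3\eta-C\eta^2$.

The constants here depend only on $\kappa$ and $\psi$. So for a small fixed $\eta$, in every case,
$$\mathbb E\Psi(\bar R)\ge\Psi(R_0)+0.04\eta.\tag{11}$$
A contact $\mathsf r_9\to\mathsf r_0$ made after the $T$ steps leaves $\mathsf r_0$ with a density at least $(1-\xi)^T\bar R$.

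*Step 4: rare feedback.* Let $\pi'$ choose $\mathsf r_9\to\mathsf r_0$ with probability $\delta$, and otherwise sample from $\pi$. By (5), a feedback contact lowers $\Psi(p_{\mathsf r_0})$ by at most $C_1=12|\log(1-\eta)|$. Any other contact lowers it by at most $12|\log(1-\xi)|$.

Consider $S$ steps. Apply (11) when they contain exactly one feedback contact and at least $T$ steps precede it. Use the worst-case bounds in all other cases. The expected number of feedback contacts, counted only when there are at least two, is at most $S^2\delta^2$. Hence the expected gain is at least
$$\delta(1-\delta)^{S-1}\big[0.04\eta(S-T)-C_1T\big]-C_1S^2\delta^2-12S|\log(1-\xi)|.$$
Choose $S$ to make the bracket positive, then $\delta$ small, and finally $\xi$ small. The result is a positive constant $c_1$, independent of the target and the initial beliefs. ∎
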